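# Unbounded Free Lunch for Optimisation under Solomonoff's Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Everitt, Lattimore and Hutter proved that, under the universal distribution, every optimiser needs $\Omega(n)$ expected probes to maximise a function on $n$ points. Their prior is told the search space. We determine how much of this result survives under Solomonoff's monotone prior on the list of function values, given only advice $z$. For a fixed finite range, the least expected optimisation time is $\Theta(n\,2^{-K(\lfloor\log n\rfloor\mid z)})$, where $K$ is prefix complexity. Without advice this is $o(n)$, and the gain over random search is unbounded. For ranges with at least three values, the largest gain under any non-negative cost is a factor $\Theta(2^{K(n\mid z)})$. For a fixed range and costs that depend only on the best values found so far, the gain is at most $(\log n)^{1+o(1)}$.

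## 1 Introduction

A black-box optimiser looks for the maximum of an unknown function $f\colon X\to Y$ by evaluating it at one point after another. Random search does this without using any structure, so it is the baseline for any general-purpose method. The No Free Lunch (NFL) theorems say that this baseline cannot be improved on if the prior over functions is invariant under permutations of $X$ [WM97, SVW01, IT04].

Priors that favour simple functions lack this invariance. Streeter [Str03] obtained a free lunch for the universal distribution under technical conditions. Everitt, Lattimore and Hutter [ELH14] obtained one for all large search spaces, but also showed that it is small: every optimiser, computable or not, needs $\Omega(|X|)$ expected probes to find a maximum. They attribute this to needle-in-a-haystack functions, which are both simple and hard.

Their bound has a second ingredient. The prior of [ELH14] is conditioned on $X$, so the program that generates $f$ knows how large the haystack is. The monotone prior used in sequence prediction [Sol64, Hut05] has no such knowledge. It generates $f(1),f(2),\dots$ without being told where the search space ends. We ask how much the prior must know for the negative result to hold, and how large the free lunch becomes when it knows less.

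The closest earlier work is [ELH14]. Its bound for computable optimisers adapts the theorem of Li and Vitányi that average-case and worst-case complexity agree under the discrete universal distribution [LV92] (see also [Kob92]). Simple functions that are hard to optimise are discussed in [DJW02, BP06]. Lattimore and Hutter [LH11] use the monotone prior to obtain a possibly small free lunch in classification, and Ebtekar, Hutter and Sutherland [EHS26] argue for relativising it to background information. We know of no earlier work that determines the size of the free lunch for optimisation when the universal prior is not given the search space.

We study the monotone prior with arbitrary advice $z$. The prior of [ELH14] is, up to constant factors, the case where $z$ describes $X$ and $Y$. Write $n=|X|$, and measure the free lunch by the expected cost of random search divided by that of the best optimiser. We prove the following bounds.

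| Performance measure | Range | Size of the free lunch |
|---|---|---|
| Optimisation time | fixed | $\Theta(2^{K(\lfloor\log n\rfloor\mid z)})$ |
| Any best-so-far measure | fixed | $O(\max_{i\le\log n}2^{K(i)})$ |
| Most favourable measure | two values | $O(n)$; for each $z$, tight for most $n$ |
| Most favourable measure | three or more values | $\Theta(2^{K(n\mid z)})$ |

For a fixed range, the linear bound of [ELH14] therefore holds exactly when the advice determines $\lfloor\log n\rfloor$ up to a bounded number of bits. The last row is attained by one computable optimiser on one specially constructed computable measure, and this optimiser beats every non-adaptive optimiser by the same factor. The constructions are in Section 6, and the matching upper bounds are in Section 7.

## 2 Preliminaries

The search space is $X_n=\{1,\dots,n\}$ with $n\ge2$, and the range is $Y=\{0,\dots,r-1\}$ with $r\ge2$. We identify a target function with the word $f(1)\cdots f(n)\in Y^n$. Logarithms are binary, and the *scale* of a positive integer $t$ is $\lfloor\log t\rfloor$.

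An *optimiser* $a$ probes every point once, choosing each point from the observations made so far. It knows $n$ and the prior, and it need not be computable. Its *result vector* $R(a,f)\in Y^n$ lists the values in the order observed. An optimiser is *non-adaptive* if its order does not depend on the observations.

Randomised optimisers are mixtures of deterministic ones, so lower bounds on expected cost need only be proved in the deterministic case. *Enumeration* $\mathsf e$ probes $1,2,\dots,n$ in order. *Random search* $\mathsf{rs}$ uses a uniformly random order.

A *performance measure* $M$ is a family of functions $M_n\colon Y^n\to[0,\infty)$ on result vectors. Its values are costs, so lower is better.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the reference machines, and $A\asymp B$ if this holds in both directions. A subscript $r$ allows the constant to depend on $r$ as well.

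## 3 The universal distribution with advice

A *semimeasure* is a function $\nu\colon Y^*\to[0,1]$ with $\nu(x)\ge\sum_{y\in Y}\nu(xy)$. For a set $A$ of words, put $\nu(A)=\sum_{x\in A}\nu(x)$. A prefix-free set has mass at most $1$, and a prefix-free set of extensions of $x$ has mass at most $\nu(x)$.

*Advice* is a pair $z$ consisting of $r$ and a binary string. We say that there is *no advice* if the string is empty. Let $K(\cdot\mid z)$ be conditional prefix complexity, and put $\mathbf m(i\mid z)=2^{-K(i\mid z)}$ and $\mathbf m(i)=2^{-K(i)}$. With no advice, $\mathbf m(i\mid z)\asymp_r\mathbf m(i)$.

**Definition 1 (Solomonoff's prior).** Let $\xi(x\mid z)$ be the probability that the output of a universal monotone machine over $Y$, given $z$ and fair coin flips, begins with $x$. The prior on target functions is
$$\xi_n(f\mid z)=\xi(f\mid z)/\xi(Y^n\mid z),\qquad f\in Y^n.$$

We use two standard facts [LV08, Chapter 4].

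- **Dominance.** If $\nu(\cdot\mid z)$ is a semimeasure for each $z$ and is lower semicomputable uniformly in $z$, then $\nu(x\mid z)\le C_\nu\,\xi(x\mid z)$ for all $x,z$. The family $\xi$ is itself of this kind.
- **Coding theorem.** If $w(i,z)\ge0$ is lower semicomputable and $\sum_iw(i,z)\le1$ for each $z$, then $w(i,z)\le C_w\,\mathbf m(i\mid z)$ for all $i,z$. The function $\mathbf m$ is itself of this kind.

Dominance gives $1\ge\xi(Y^n\mid z)\ge\xi(0^n\mid z)\gtrsim1$. The normalisation therefore changes only constants.

**Lemma 2 (Full advice).** *If $z$ encodes a problem context $X,Y$ with $|X|=n$, then $\xi_n(f\mid z)\asymp2^{-K(f\mid X,Y)}$ for all $f\in Y^n$. Thus $\xi_n$ agrees with the prior of* [ELH14] *up to constant factors.*

*Proof.* Since $z$ determines $n$, the coding theorem applied to $\xi(\cdot\mid z)$ on $Y^n$ gives one inequality. For the other, apply dominance to the semimeasure that assigns to $x$ the sum of $\mathbf m(f\mid z)$ over all $f\in Y^n$ extending $x$. ∎

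The next standard estimate translates our bounds into familiar rates.

**Lemma 3 (Typical complexity).** *Every $i<2^{u+1}$ satisfies $2^{K(i)}\lesssim2^{u+K(u)}$. For $0<\varepsilon<1$, all but a fraction $\varepsilon$ of the integers $i$ of scale $u$ satisfy $2^{K(i)}\gtrsim\varepsilon\,2^{u+K(u)}$.*

*Proof.* For the first claim, describe $u$ and then give $u+1$ binary digits. By the coding theorem, the sum of $\mathbf m(i)$ over scale $u$ is $\lesssim\mathbf m(u)$. Markov's inequality gives the second claim. ∎

## 4 No Free Lunch

The *histogram* $h_x$ of a word $x$ counts the occurrences of each value. The *base class* $B_h$ consists of the words with histogram $h$. A distribution is *block uniform* if it is constant on each base class. For a deterministic optimiser, $f\mapsto R(a,f)$ is a bijection of $Y^n$ that preserves histograms. This gives the following form of NFL.

**Theorem 4 (NFL [SVW01, IT04]).** *If $f$ has a block uniform distribution, then $R(a,f)$ has that same distribution for every optimiser $a$.*

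We will also use that $R(\mathsf{rs},f)$ is uniform on $B_{h_f}$ for each fixed $f$.

## 5 Performance measures

Let $M_n^z(a)$ be the expectation of $M_n(R(a,f))$ when $f$ is drawn from $\xi_n(\cdot\mid z)$.

**Definition 5 (Size of the free lunch).** Put
$$\Lambda_M(n,z)=\frac{M_n^z(\mathsf{rs})}{\min_aM_n^z(a)},\qquad \Lambda(n,z)=\sup_M\Lambda_M(n,z).$$
The denominator vanishes only if $M_n$ is identically zero, in which case we take the ratio to be $1$.

**Definition 6.** The *best-so-far curve* of $R$ is the sequence $(\max_{i\le t}R[i])_{t\le n}$. A *best-so-far measure* depends on $R$ only through this curve. The main example is *optimisation time*,
$$M_{\rm ot}(R)=\min\{t:R[t]=\max\nolimits_iR[i]\}.$$
We write $T_n^z(a)$ for the expected optimisation time of $a$, and $\Lambda_{\rm ot}$ for $\Lambda_{M_{\rm ot}}$.

As in the needle argument of [ELH14], the maximum here is the largest value that $f$ takes. Other best-so-far measures include the time to reach a threshold and any cost based on the best value found within a fixed budget, as in [GO05].

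## 6 Unbounded Free Lunch

### 6.1 Free lunch under arbitrary performance measures

Whenever there is a free lunch, some non-adaptive optimiser has one under some measure [ELH14, Proposition 14]. Our first theorem shows that, for a fixed measure, adaptivity can nevertheless be worth a factor $2^{K(n\mid z)}$.

**Theorem 7 (Free lunch from adaptivity).** *There are a computable $\{0,1\}$-valued performance measure $M$, a computable optimiser $a$ and a constant $n_0$ such that, for all $r\ge3$, all $z$ and all $n\ge n_0$,*
$$M_n^z(a)\lesssim2^{-K(n\mid z)},\qquad M_n^z(b)\gtrsim1\quad\text{for every non-adaptive }b.$$
*The optimiser $b$ may be randomised or incomputable. The optimiser $a$ makes $O(\log n)$ fixed probes and then commits to an order for the remaining points.*

The idea is to charge $a$ only on words that reveal their own length. Such words form a prefix-free set, so the prior gives little weight to those of length $n$. The difficulty is to make every non-adaptive optimiser pay with constant probability. The proof is in the Appendix. For two values, a weaker form of the idea has a short proof.

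**Proposition 8.** *Let $r=2$. There is a computable $\{0,1\}$-valued measure $M$ such that, for all $z$, $k\ge1$ and $0<\varepsilon<1$, we have $\Lambda_M(n,z)\gtrsim\varepsilon n$ for all but a fraction $\varepsilon$ of the $n$ of scale $k$.*

*Proof.* For $n$ of scale $k$, let $M_n(R)=1$ exactly when $R$ has $2^{k-1}$ ones and ends in a one. As $n$ ranges over scale $k$, these words form a prefix-free set. Hence the sum of $M_n^z(\mathsf e)$ over this scale is $\lesssim1$. By Markov's inequality, $M_n^z(\mathsf e)\lesssim1/(\varepsilon n)$ outside a fraction $\varepsilon$.

For $b\in\{0,1\}$, define a computable sequence as follows. It is zero on every scale congruent to $b$ modulo $2$. For each $k\ge1$ with $k\equiv b$, it has just enough ones among the $2^{k-1}$ positions of scale $k-1$ to bring its total to $2^{k-1}$.

If $n$ has scale $k\equiv b$, the prefix of length $n$ has exactly $2^{k-1}$ ones. Random search on this prefix ends in a one with probability greater than $1/4$. The prefix has prior probability $\gtrsim1$ by dominance, so $M_n^z(\mathsf{rs})\gtrsim1$. ∎

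### 6.2 Free lunch under $M_{\rm ot}$

A sequence over $Y$ can set a new record at most $r$ times. A program that does not know $n$ must therefore choose the few scales at which it will hide a maximum.

**Theorem 9 (Free lunch for enumeration).** *For all $r$, $z$ and $n$, with $k=\lfloor\log n\rfloor$,*
$$T_n^z(\mathsf e)\lesssim r\,n\,\mathbf m(k\mid z),\qquad T_n^z(\mathsf{rs})\asymp n.$$

*Proof.* The function $10^{n-1}$ has prior probability $\gtrsim1$ and costs random search $(n+1)/2$ expected probes. This proves the second claim.

Call a non-empty word a *record word* if its last letter exceeds all its earlier letters. Let $w(i,z)$ be the $\xi(\cdot\mid z)$-mass of the record words whose length has scale $i$. The record words with a given last letter form a prefix-free set, so $\sum_iw(i,z)\le r$. The coding theorem, applied to $w/r$, gives $w(i,z)\lesssim r\,\mathbf m(i\mid z)$.

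If enumeration first finds the maximum at time $t$, then the prefix of $f$ of length $t$ is a record word. Therefore
$$T_n^z(\mathsf e)\lesssim\sum_{i\le k}2^{i+1}w(i,z).\tag{1}$$
We can describe $k$ by $i$ and $k-i$, which gives $\mathbf m(i\mid z)\lesssim(k-i+1)^2\,\mathbf m(k\mid z)$. So the right side of (1) is
$$\lesssim r\,2^k\,\mathbf m(k\mid z)\sum_{d\ge0}(d+1)^22^{-d}\lesssim r\,n\,\mathbf m(k\mid z).\qquad∎$$

For fixed $z$ we have $\mathbf m(k\mid z)\to0$, so the free lunch tends to infinity. This conclusion does not depend on our normalisation. For any probability measure on $Y^\infty$ that dominates $\xi(\cdot\mid z)$, random search still takes linear time, while (1) and the summability of $w$ show that enumeration takes time $o(n)$.

## 7 Upper Bounds

We now show that the free lunches of Section 6 have the largest possible order. As in [ELH14, Theorem 22], each proof uses dominance to find a hard problem inside the prior. Here that problem has to be generated without access to $n$.

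### 7.1 Arbitrary performance measures

The first bound comes from the usual two-part description of a word by its histogram and its index in the base class.

**Theorem 10.** *For all $r$, $z$ and $n$, we have $\Lambda(n,z)\lesssim2^{K(n\mid z)}$. If $r=2$, then also $\Lambda(n,z)\lesssim n$.*

*Proof.* Let $\bar\xi(f\mid z)$ be the average of $\xi(\cdot\mid z)$ over the base class of $f$. By Theorem 4, the expected cost of any optimiser under the normalisation of $\bar\xi$ on $Y^n$ equals $M_n^z(\mathsf{rs})$. The functions $\xi$ and $\bar\xi$ have the same mass on $Y^n$. Hence a pointwise bound $\xi\ge c\,\bar\xi$ on $Y^n$ implies $\Lambda(n,z)\le1/c$.

The function
$$\nu(x\mid z)=\sum_n\mathbf m(n\mid z)\sum_{f\in Y^n\text{ extending }x}\bar\xi(f\mid z)$$
is a uniformly lower semicomputable semimeasure. Dominance gives $\xi(f\mid z)\gtrsim\mathbf m(n\mid z)\,\bar\xi(f\mid z)$, which proves the first claim.

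For $r=2$, Laplace's uniform mixture of Bernoulli measures is computable. It gives $f$ probability $1/((n+1)|B_{h_f}|)\ge\bar\xi(f\mid z)/(n+1)$. Dominance proves the second claim. ∎

**Corollary 11 (Largest free lunch).** *If $r\ge3$, then $\Lambda(n,z)\asymp2^{K(n\mid z)}$ for all $n$ and $z$.*

*Proof.* Random search is non-adaptive, so Theorems 7 and 10 give the claim for $n\ge n_0$. For smaller $n$, both sides lie between $1$ and a constant. ∎

The condition $r\ge3$ is necessary, both here and in Theorem 7. Indeed, $2^{K(n)}/n$ is unbounded by Lemma 3, whereas two values allow a free lunch of only $O(n)$.

### 7.2 Needle-in-a-haystack functions

To hide a needle without knowing $n$, a program can guess the scale of $n$. With $r-1$ positive values available, one guess covers $r-1$ consecutive scales.

**Theorem 12.** *Let $k=\lfloor\log n\rfloor$ and $q=\lfloor k/(r-1)\rfloor$. For all $z$, every optimiser $a$ satisfies*
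$$T_n^z(a)\gtrsim n\,\mathbf m(q\mid z).$$

*Proof.* For $i\ge1$, let $J_i=\{2^{i-1}+1,\dots,2^i\}$. For $p\ge0$, define a computable measure $\nu_p$ on $Y^\infty$ as follows. For each $i\ge1$ with $\lfloor i/(r-1)\rfloor=p$, independently put a needle of height $1+(i\bmod(r-1))$ at a uniform point of $J_i$. All other values are zero. Dominance, applied to $\sum_p\mathbf m(p\mid z)\nu_p$, gives
$$\xi(f\mid z)\gtrsim\mathbf m(q\mid z)\,\nu_q(f).$$

Under $\nu_q$ the needle heights increase with $i$. The space $X_n$ contains $J_k$ and is disjoint from every $J_i$ with $i\ge k+2$. Its maximum is therefore the needle in $J_k$ or, if there is one, the needle in $J_{k+1}$.

A deterministic optimiser finds the needle in $J_i$ within $t$ probes with probability at most $t/|J_i|$. To see this, fix the other needles and run the optimiser with this needle removed. The needle is found in time only if it lies among the first $\lfloor t\rfloor$ points of that run.

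With $t=2^k/6$, the maximum is thus found within $t$ probes with probability at most $1/3+1/6=1/2$. The expected optimisation time under $\nu_q$ is at least $t/2>n/24$. ∎

**Corollary 13 (Exact optimisation time).** *Let $k=\lfloor\log n\rfloor$.*

1. *For all $n$ and $z$,*
$$\min_aT_n^z(a)\asymp_rT_n^z(\mathsf e)\asymp_rn\,2^{-K(k\mid z)},\qquad\Lambda_{\rm ot}(n,z)\asymp_r2^{K(k\mid z)}.$$
2. *Fix $z$, $q\ge0$ and $0<\varepsilon<1$. For all but a fraction $\varepsilon$ of the $r-1$ scales $k$ with $\lfloor k/(r-1)\rfloor=q$, every $n\ge2$ of scale $k$ satisfies*
$$\varepsilon\,2^{K(q\mid z)}\lesssim\Lambda_{\rm ot}(n,z)\lesssim2^{K(q\mid z)}.$$
*These constants do not depend on $r$, and the upper bound has no exceptional scales.*

*Proof.* Since $q=\lfloor k/(r-1)\rfloor$ is computable from $k$ and $z$, we have $\mathbf m(q\mid z)\gtrsim\mathbf m(k\mid z)$. Theorems 9 and 12 now give the first part.

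By the coding theorem, the sum of $\mathbf m(k\mid z)$ over the $r-1$ scales belonging to $q$ is $\lesssim\mathbf m(q\mid z)$. Hence $r\,\mathbf m(k\mid z)\lesssim\mathbf m(q\mid z)/\varepsilon$ outside a fraction $\varepsilon$ of them. The same two theorems give the second part. ∎

For fixed $r$ and advice $z_n$ depending on $n$, the optimal time is therefore $\Omega(n)$ if and only if $K(\lfloor\log n\rfloor\mid z_n)$ is bounded. By Lemma 2, the prior of [ELH14] is one such case. A large range also restores the linear bound, whatever the advice: if $r\ge\log n$, then $q\le2$ in Theorem 12.

**Corollary 14 (No advice).** *Fix $r$, and let $T^*(n)$ be the least expected optimisation time with no advice.*

1. *We have $T^*(n)=o(n)$, but $T^*(n)\ne O(g(n))$ for every computable, positive, rational-valued $g$ with $g(n)=o(n)$.*
2. *Put $k=\lfloor\log n\rfloor$ and $u=\lfloor\log k\rfloor$. Then $T^*(n)\gtrsim_rn/(k\,2^{K(u)})$. This is tight within a factor $O_r(1/\varepsilon)$ for all but a fraction $\varepsilon$ of the $k$ in each interval $[2^u,2^{u+1})$.*

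*Proof.* Corollary 13 gives $T^*(n)\asymp_rn\,\mathbf m(k)=o(n)$. Given $g$, let $n_i$ be the least $n\ge2$ with $g(n)\le2^{-i}n$. Then $K(\lfloor\log n_i\rfloor)\le2\log(i+1)+O_g(1)$. So $T^*(n_i)/g(n_i)$ is at least a positive constant times $2^i/(i+1)^2$, which is unbounded. The second part follows from Lemma 3. ∎

At most scales, then, the optimal time is $n/(\log n)^{1+o(1)}$.

### 7.3 Best-so-far measures

Corollary 11 allows an exponentially larger free lunch than Corollary 13. We show that, for a fixed range, best-so-far measures cannot obtain it. The reason is that the best-so-far curve of random search is governed by the orders of magnitude of the histogram, and these rarely change along a sequence.

Let $\lambda(i)$ be the number of binary digits of $i$, with $\lambda(0)=0$. The *profile* of a word of length $n\ge1$ with histogram $h$ is
$$\pi=\big(\lambda(n),\lambda(h(1)),\dots,\lambda(h(r-1))\big).$$
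It determines a distribution $p_\pi$ on $Y$. For $y\ge1$, put $p_\pi(y)=2^{\lambda(h(y))-\lambda(n)-2}$ if $h(y)>0$, and $p_\pi(y)=0$ otherwise. Give the remaining mass, which is at least $1/2$, to $0$. Then
$$p_\pi(y)\ge\frac{h(y)}{8n}\quad(y\ge0),\qquad p_\pi(y)\le\frac{h(y)}{2n}\quad(y\ge1).\tag{2}$$

**Lemma 15.** *The probability of any best-so-far curve for a uniform word in $B_h$ is at most $180^r$ times its probability for $n$ independent draws from $p_\pi$.*

*Proof.* Let $\gamma$ be a curve that occurs in $B_h$. Let its records be $y_1<\dots<y_j$, set at times $1=t_1<\dots<t_j$. Put $y_0=-1$, and let $n_i\ge1$ count the entries of $h$ with values in $(y_{i-1},y_i]$. We call these entries *class $i$*. Note that $\sum_in_i=n$ and $j\le r$. Define
$$Q=\prod_{i=1}^j\frac{h(y_i)}n,\qquad D=\frac1n\sum_{i=1}^jn_i(t_i-1).$$

Consider first independent draws. Let $H(y)$ count the entries of $h$ greater than $y$. By (2) and the inequality $1-x\ge\exp(-2x)$ on $[0,1/2]$, a draw is at most $y$ with probability at least $\exp(-H(y)/n)$. An entry of class $i$ exceeds $\gamma_t$ exactly when $t<t_i$, so $\sum_{t<n}H(\gamma_t)=nD$. Hence $\gamma$ has probability at least
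$$8^{-j}Q\exp(-D).\tag{3}$$

Now label the entries of $h$ and arrange them uniformly at random. For $\gamma$ to occur, each position $t_i$ must hold an entry of value $y_i$. This has probability
$$\frac{\prod_ih(y_i)}{n(n-1)\cdots(n-j+1)}\le3^jQ.$$
The other $n_i-1$ entries of class $i$ must avoid the $t_i-i$ non-record positions before $t_i$. Place the remaining entries one at a time, in decreasing order of class. If all placements so far were legal, the forbidden positions for the current entry are still vacant. So an entry of class $i$ is placed legally with probability at most $1-(t_i-i)/n$. Hence $\gamma$ has probability at most
$$3^jQ\exp\Big(-\frac1n\sum_i(n_i-1)(t_i-i)\Big)\le3^jQ\exp(2j-D).\tag{4}$$
The last step uses $n_i(t_i-1)-(n_i-1)(t_i-i)=n_i(i-1)+(t_i-i)$, whose sum over $i$ is at most $2jn$. Comparing (3) with (4) proves the lemma, since $24\exp(2)<180$. ∎

**Theorem 16 (Best-so-far measures).** *For every best-so-far measure $M$ and all $n$ and $z$,*
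$$\Lambda_M(n,z)\lesssim_r\max_{i\le\log n}2^{K(i)}.$$

*Proof.* Let $|\pi|$ be the sum of the coordinates of a profile $\pi$. Let $E_\pi$ be the finite set of words with profile $\pi$ that have no proper prefix with that profile, and put $w(\pi,z)=\xi(E_\pi\mid z)$. The words in $Y^n$ with profile $\pi$ have total $\xi(\cdot\mid z)$-mass at most $w(\pi,z)$.

No coordinate of the profile decreases when a word is extended. So two prefixes of one word whose profiles have equal sums have equal profiles. It follows that $\bigcup_{|\pi|=s}E_\pi$ is prefix-free, and $\sum_{|\pi|=s}w(\pi,z)\le1$ for every $s$. Therefore
$$\nu(\cdot\mid z)=\sum_\pi\mathbf m(|\pi|)\,w(\pi,z)\,p_\pi^{\otimes\infty}$$
is a uniformly lower semicomputable semimeasure.

Let $V_\pi$ be the expectation of $M_n$ under $p_\pi^{\otimes n}$. By Theorem 4, this is the expected cost of every optimiser when $f$ is drawn from $p_\pi^{\otimes n}$. Summing over the profiles of words of length $n$, dominance and Lemma 15 give, respectively,
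$$M_n^z(a)\gtrsim\sum_\pi\mathbf m(|\pi|)\,w(\pi,z)V_\pi,\qquad M_n^z(\mathsf{rs})\lesssim_r\sum_\pi w(\pi,z)V_\pi.$$

These profiles have $|\pi|\le r(k+1)$, where $k=\lfloor\log n\rfloor\ge1$. Describing $|\pi|$ by its quotient and remainder on division by $2r$ gives $K(|\pi|)\le\max_{i\le k}K(i)+O_r(1)$. The theorem follows. ∎

By Lemma 3, this bound is $O_r(\log n\,(\log\log n)^2)$. With no advice, Lemma 3 and Corollary 13 show that optimisation time attains the bound of Theorem 16 within a factor $O_r(1/\varepsilon)$, outside a fraction $\varepsilon$ of the scales in each dyadic interval.

## 8 Conclusion

The size of the free lunch under a universal prior depends on what the prior knows about the size of the search space. For optimisation time and a fixed range, the logarithm of the free lunch equals, up to an additive constant, the information that the prior lacks about the scale of $n$. For the most favourable measure and at least three values, it equals the information lacking about $n$ itself. The prior of [ELH14] lacks neither.

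These results leave the theorems of [ELH14] intact and mark the limit of their extension. The prior without advice suits search spaces that are initial segments of one fixed list of candidates. If the process generating $f$ has access to the size of the space, the conditional prior is the appropriate one. Our constants depend on the reference machines, and the measure in Theorem 7 is artificial. For a fixed range, the usual best-so-far measures permit only a roughly logarithmic gain.

Two cases are settled only for most sizes: arbitrary measures with two values, and optimisation time with constants independent of the range. We do not know formulas for them that hold at every $n$.

## Appendix

This appendix proves Theorem 7. We first construct a prefix-free set that contains a constant fraction of the rearrangements of every long prefix of one computable sequence. We then use adaptivity to make every fixed search order behave like a random rearrangement.

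**Definition 17.** Let $\omega\in\{0,1,2\}^\infty$ be given by
$$\omega_t=\begin{cases}0&\text{if $t$ is odd},\\1&\text{if $t$ is even and has even scale},\\2&\text{if $t$ is even and has odd scale}.\end{cases}$$
Let $\eta_t$ be the histogram of $\omega_1\cdots\omega_t$. A word *meets $\omega$ at $t$* if its prefix of length $t$ has histogram $\eta_t$. For a constant $L$ to be chosen and $n\ge L$, let $A_n$ be the set of words of length $n$ that meet $\omega$ at $n$ and at no $t$ with $L\le t<n$.

The set $\bigcup_nA_n$ is decidable and prefix-free. Within each scale, $\omega$ omits one of the letters $1$ and $2$. If $n$ has scale $k\ge3$, the scales $k-2$ and $k-1$ show that each of these letters occurs at least $2^{k-3}$ times in $\eta_n$. So all three letters occur more than $n/16$ times.

**Lemma 18.** *Arrange $N$ items uniformly at random, where a fraction $p\in[1/20,19/20]$ of them are marked. For $0<u<N$, the probability that the first $u$ items contain any prescribed number of marked ones is at most $C/\sqrt{\min(u,N-u)}$, with $C$ absolute.*

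*Proof.* Write $\beta(u,x)=\binom ux p^x(1-p)^{u-x}$. The probability of $x$ marked items is
$$\beta(u,x)\,\beta(N-u,pN-x)/\beta(N,pN).$$
Stirling's formula gives $\max_x\beta(u,x)=O(u^{-1/2})$ and $\beta(N,pN)=\Omega(N^{-1/2})$, uniformly for these $p$. The probability is therefore $O(\sqrt{N/(u(N-u))})$. ∎

The optimiser will begin by probing the window
$$W=\{\lfloor n/2\rfloor+1,\dots,\lfloor n/2\rfloor+\ell\},\qquad\ell=4\lceil\log n\rceil+1.$$
We need $A_n$ to be large whatever this window contains.

**Lemma 19.** *There are a constant $L$ and a rational $\delta>0$ such that the following holds for all large $n$ and all $s\in\{0,1,2\}^\ell$. If $g$ is uniform among the words of $B_{\eta_n}$ that read $s$ on $W$, then $\Pr[g\in A_n]\ge\delta$.*

*Proof.* Let $L\ge2$ be a power of two, to be fixed at the end, and let $n$ be large in terms of $L$. In particular, assume that $n/16-\ell-L\ge n/20$.

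*Step 1: excluding late meetings.* Choose $y^*\in\{1,2\}$ different from $\omega_n$. Let $E$ be the event that the last $L$ letters of $g$ all equal $y^*$. Then $\Pr[E]\ge20^{-L}$.

A meeting at $t<n$ forces $g$ and $\omega$ to have the same histogram on positions $t+1,\dots,n$. On $E$ this is impossible for $t\ge n-L$, because that part of $\omega$ contains $\omega_n\ne y^*$.

From now on, condition on $E$. Call a position *free* if it is neither in $W$ nor among the last $L$. The free positions carry a uniformly random arrangement $v$ of a fixed multiset, in which each letter $y\in\{0,1,2\}$ occurs $N_y\ge n/20$ times. It suffices to show that the probability of a meeting in $[L,n-L]$ is at most $1/2$.

*Step 2: what a meeting requires.* For $t\in[L,n-L]$, let $\phi(t)$ be the number of free positions up to $t$. Let $c_t$ be $\eta_t$ minus the histogram of the part of $s$ at positions up to $t$. A meeting at $t$ means that the first $\phi(t)$ letters of $v$ have histogram $c_t$. We claim that
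$$c_t(0)\ge t/4,\qquad N_0-c_t(0)\ge(n-t)/4.\tag{5}$$

The first quantity is $\lceil t/2\rceil$ minus the number of zeros of $s$ up to $t$. That number is at most $\ell$, and it vanishes unless $t>n/2$. Since $y^*\ne0$, the second quantity is $\lceil n/2\rceil-\lceil t/2\rceil\ge(n-t-1)/2$ minus the number of zeros of $s$ after $t$. That number is at most $\ell$, and it vanishes unless $n-t>n/2-\ell$. As $\ell=O(\log n)$ and $n-t\ge2$, both inequalities hold for large $n$.

*Step 3: one interval.* Partition $[L,n-L]$ into intervals. Each point of $W$ is an interval by itself. The remaining points of each scale form at most two intervals, one on each side of $W$.

Fix such an interval $I$, and let $y\in\{1,2\}$ be the letter that $\omega$ omits on its scale. Then $c_t(y)$ has a constant value $\kappa$ on $I$, and $\phi$ is injective on $I$.

Let $G$ be the number of prefixes of $v$, including the empty one, that contain exactly $\kappa$ copies of $y$. The $N_y+1$ gaps before, between and after the copies of $y$ are exchangeable. Hence
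$$\mathbb E[G]\le\frac{|v|+1}{N_y+1}\le20.$$

Condition on the positions of $y$ in $v$. At most $G$ times $t\in I$ remain possible for a meeting. Deleting the copies of $y$ leaves a uniformly random arrangement of the other two letters. Its length is some $N\le n$, and each of the two letters occurs at least $n/20$ times.

A meeting at a possible time $t$ requires exactly $c_t(0)$ zeros among the first $u=\phi(t)-\kappa$ letters of this shorter word. This can happen only if $u\ge c_t(0)$ and $N-u\ge N_0-c_t(0)$. By (5) and Lemma 18, its conditional probability is at most $2C/\sqrt{\min(t,n-t)}$. Averaging over the positions of $y$ gives
$$\Pr[\text{meeting in }I\mid E]\le\frac{40C}{\sqrt{d_I}},\qquad d_I=\min_{t\in I}\min(t,n-t).\tag{6}$$

*Step 4: summing.* Let $k$ be the scale of $n$. There are three kinds of interval.

- The $\ell$ points of $W$ have $d_I\ge n/3$.
- The other intervals of scales $k-1$ and $k$ number at most four and have $d_I\ge L$.
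- An interval of scale $i$ with $\log L\le i\le k-2$ has $d_I\ge2^i$.

Summing (6) gives at most $C'(L^{-1/2}+\ell n^{-1/2})$, where $C'$ does not depend on $L$, $n$ or $s$. Fix $L$ with $C'L^{-1/2}\le1/4$. For large $n$ the sum is at most $1/2$, and the lemma holds with $\delta=20^{-L}/2$. ∎

Suppose that an ordering $\tau_s$ of $X_n\setminus W$ is given for each $s\in\{0,1,2\}^\ell$. For all other $s\in Y^\ell$, let $\tau_s$ be the increasing order. Let $a_\tau$ probe $W$ in increasing order, observe $s$, and then follow $\tau_s$.

Let $\Phi_\tau$ be the inverse of $f\mapsto R(a_\tau,f)$. Thus $\Phi_\tau(R)$ places the first $\ell$ entries $s$ of $R$ on $W$ and the remaining entries along $\tau_s$.

Let $F_n\subseteq B_{\eta_n}$ consist of the words obtained from $\omega_1\cdots\omega_n$ by swapping the letters in any subset of the pairs $\{2i-1,2i\}\subseteq X_n$. Each pair holds two different letters, so $|F_n|=2^{\lfloor n/2\rfloor}$. The next lemma follows the standard pattern of derandomisation by concentration and a union bound.

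**Lemma 20.** *For all large $n$ there is a family $\tau$ such that, for every fixed search order $\sigma$, at least a fraction $\delta/2$ of the $f\in F_n$ satisfy $\Phi_\tau(R(\sigma,f))\in A_n$.*

*Proof.* Choose the orderings $\tau_s$, $s\in\{0,1,2\}^\ell$, independently and uniformly, and fix $\sigma$. Let $p_s$ be the fraction of $f\in F_n$ for which $R(\sigma,f)$ begins with $s$.

The first $\ell$ probes of $\sigma$ touch at least $(\ell-1)/2\ge2\log n$ complete pairs. One value from a pair determines whether that pair was swapped. Hence $p_s\le n^{-2}$, and so $\sum_sp_s^2\le n^{-2}$.

Let $Z_s$ be the fraction of $f\in F_n$ for which $R(\sigma,f)$ begins with $s$ and $\Phi_\tau(R(\sigma,f))\in A_n$. It lies in $[0,p_s]$ and depends only on $\tau_s$, so the $Z_s$ are independent. For a fixed $f$ whose result vector begins with $s$, the word $\Phi_\tau(R(\sigma,f))$ is uniform among the words of $B_{\eta_n}$ that read $s$ on $W$. Lemma 19 gives $\mathbb E\sum_sZ_s\ge\delta$.

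Hoeffding's inequality [Hoe63] states that a sum of independent variables with ranges $[0,p_s]$ falls at least $\theta$ below its mean with probability at most $\exp(-2\theta^2/\sum_sp_s^2)$. Therefore
$$\Pr\Big[\sum_sZ_s<\delta/2\Big]\le\exp(-\delta^2n^2/2).$$
For large $n$ this is less than $1/n!$. A union bound over all $\sigma$ completes the proof. ∎

**Theorem 7 (restated).** *There are a computable $\{0,1\}$-valued measure $M$, a computable optimiser $a$ and a constant $n_0$ such that, for all $r\ge3$, all $z$ and all $n\ge n_0$, we have $M_n^z(a)\lesssim2^{-K(n\mid z)}$, while $M_n^z(b)\gtrsim1$ for every non-adaptive $b$. The optimiser $a$ commits to an order after $O(\log n)$ fixed probes.*

*Proof.* Choose $n_0$ so that Lemma 20 holds for $n\ge n_0$. The property in that lemma is decidable, so a suitable $\tau$ can be computed from $n$ by exhaustive search. Put $a=a_\tau$, and let $M_n(R)=1$ exactly when $\Phi_\tau(R)\in A_n$. For $n<n_0$, let $a$ be enumeration and $M_n=0$.

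The optimiser $a$ pays on $f$ exactly when $f\in A_n$. The function $(n,z)\mapsto\xi(A_n\mid z)$ is lower semicomputable. Its sum over $n$ is at most $1$, because $\bigcup_nA_n$ is prefix-free. The coding theorem gives
$$M_n^z(a)\lesssim\xi(A_n\mid z)\lesssim2^{-K(n\mid z)}.$$

Let $\mu$ be the computable measure obtained by swapping each pair $\{2i-1,2i\}$ of $\omega$ independently with probability $1/2$. Every $f\in F_n$ has $\mu(f)=2^{-\lceil n/2\rceil}\ge1/(2|F_n|)$. By dominance, $\xi_n(f\mid z)\gtrsim1/|F_n|$ on $F_n$. Lemma 20 now gives $M_n^z(\sigma)\gtrsim\delta/2$ for every fixed order $\sigma$. Averaging extends this bound to every randomised non-adaptive optimiser. ∎
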